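# Duration and Sample Size for Long-term Causal Inference Under Persistent Confounding by Separated Markov Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Imbens, Kallus, Mao and Wang identify long-term treatment effects by using early and late short-term outcomes as complete proxies for a persistent confounder. We ask how many periods and how many units this task requires. The confounder has at most $k$ types, overlap is strict, and each type generates a finite-state Markov chain with transition probabilities bounded below. In place of completeness, we assume that the transition probabilities of any two types differ by at least $\zeta$, on average over each of two windows of $T$ periods.

Classifying individual units takes $T$ of order $\zeta^{-2}\log k$. We show that completeness already holds at order $\zeta^{-1}\log k\,\log^2(e/\zeta)$. For small $\zeta$ and $k\ge1/\zeta$, identification can fail at order $\zeta^{-1}\log k$. In that regime, shortening the classification duration by a factor $R$, within the range where we prove completeness, has minimax sample size $k^{R^{1+o(1)}}$ as $R\to\infty$. A selection bridge estimator attains this size. The main tool is a random product test function with heavy-tailed coefficients.

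## 1 Introduction

A short experiment can be combined with confounded observational records to learn an effect that appears only after the experiment ends. The purpose is to save time, so it is natural to ask how much time can be saved.

Athey, Chetty and Imbens (2020) adjust for the short-term outcomes. Under persistent confounding this is generally biased, although the bias vanishes once the outcomes reveal each unit's latent type. Imbens, Kallus, Mao and Wang (2022), henceforth IKMW, do not need the type to be revealed. They split the outcomes into three consecutive groups and use the outer two as proxies. However, they assume completeness and take the convergence rates of their bridge function estimators as given. Their results therefore do not say how long the groups must be, what short groups cost in sample size, or whether another method could do better.

In this paper, we answer these questions up to logarithmic factors for Markov outcomes, one of IKMW's motivating examples. We assume at most $k$ latent types, propensity and transition probabilities bounded below, and an average gap of at least $\zeta$ between any two types in each proxy group. The chains may vary arbitrarily over time. With $T$ periods per proxy group, put

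$$
R=\frac{\log k}{T\zeta^2},\qquad L=\log(e/\zeta).
$$

Thus $R$ is the factor by which the experiment falls short of the duration needed for classification.

Our contributions are the following.

- We show that completeness holds and both bridge functions exist whenever $T\gtrsim L^2\zeta^{-1}\log k$. For small $\zeta$ and $k\ge5$, no method identifies the effect throughout the model when $T\lesssim\zeta^{-1}\log k$. The duration needed by IKMW's strategy is therefore optimal up to a factor of order $L^2$.
- For small $\zeta$, $k\ge1/\zeta$ and $1\le R\lesssim1/(\zeta L^2)$, we show that the minimax sample size $n^*$ for constant accuracy satisfies
$$
\frac{R}{\log^2(e+R)}\ \lesssim\ \frac{\log n^*}{\log k}\ \lesssim\ R\log^4(e+R).
$$
With polynomially many units in $k$, no estimator saves more than a constant factor of the classification duration.
- We show that the sum over periods of the $\alpha$-th powers of the gaps has an identification threshold of order $\log k$ for every $\alpha>1$, and for no $\alpha<1$.

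Section 2 reviews related work and Section 3 states the model. Section 4 treats identification, Section 5 estimation, and Section 6 other measures of separation. Section 7 concludes. All proofs are in the appendix.

## 2 Related Literature

### 2.1 Data Combination and Proxies

The bridge functions and identification formulas we use are due to IKMW, who build on Miao, Geng and Tchetgen Tchetgen (2018). Ghassami et al. (2022) and Hung and Chen (2026) give related proxy strategies. Obradović (2024) studies what the experiment contributes under restrictions linking the short and long term. Our concern is the duration and sample size that the proxy approach needs uniformly over a model.

### 2.2 Mixture Models

Mixtures of Markov chains are commonly identified through rank conditions (Kasahara and Shimotsu, 2009; Hu and Shum, 2012; Ahn and Kasahara, 2026). Generic identifiability results for latent class models (Allman, Matias and Rhodes, 2009; Blomenhofer and Casarotti, 2023) need few variables. They exclude an exceptional set of parameters and give no uniform error bound.

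For independent outcomes, two kinds of uniform condition are known. One requires order $k$ coordinates that each separate all types (Tahmasebi, Motahari and Maddah-Ali, 2018; Gordon et al., 2024). The other requires enough squared distance to classify units, which here means $T\gtrsim\zeta^{-2}\log k$. To our knowledge, no earlier condition is both logarithmic in $k$ and nearly linear in $1/\zeta$, even for independent outcomes.

The closest precedent is the case of i.i.d. Bernoulli outcomes. There, $T$ periods resolve the mixing distribution to scale $1/T$ (Tian, Kong and Valiant, 2017), and $n$ units limit the resolution to $1/\sqrt{T\log n}$ (Vinayak et al., 2019). Those arguments use polynomials in a single success probability. Our types have order $T$ parameters, and each transition is observed at most once per unit. Qiao et al. (2022) study related tradeoffs for Gaussian mixtures.

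Our lower bound combines packing with moment matching, as Regev and Vijayaraghavan (2017) do for Gaussian mixtures. The use of heavy-tailed coefficients to detect $\ell_\alpha$ distances is inspired by the stable sketches of Indyk (2006).

## 3 Problem Setup

The treatment is $A\in\{0,1\}$ and the potential long-term outcomes are $Y(a)\in[0,1]$. The potential short-term outcomes $Z_1(a),\dots,Z_{2T+1}(a)$ take values in an alphabet of size $d\ge2$. They form $S=(S_1,S_2,S_3)$, where

$$
S_1=(Z_1,\dots,Z_T),\qquad S_2=Z_{T+1},\qquad S_3=(Z_{T+2},\dots,Z_{2T+1}).
$$

We observe $(A,S,Y)$ for $n$ observational units ($G=O$) and $(A,S)$ for $n$ experimental units ($G=E$), all independent. There are no covariates. The target is $\tau=\mu(1)-\mu(0)$, where $\mu(a)=\mathbb E[Y(a)\mid G=O]$.

Fix $\eta\in(0,1/(2d)]$. Throughout, $c$ and $C$ are positive constants depending only on $\eta$, and they may change between occurrences.

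### 3.1 Basic Assumptions

**Assumption 1 (Two Samples).** The confounder $U$ takes at most $k$ values, where $k\ge2$. The law of $(U,S(a))$ is the same in both samples. The experiment assigns treatment by a fair coin. In the observational sample, $(Y(a),S(a))\perp A\mid U$ and $e_u(a):=\mathbb P(A=a\mid U=u)\ge\eta$.

**Assumption 2 (Sequential Outcomes).** Given $U=u$, the sequence $Z_t(a)$ is a Markov chain with kernels $p^a_{u,t}(s'\mid s)\ge\eta$, where the kernel at $t=1$ does not depend on $s$. Moreover, $(Y(a),S_3(a))\perp S_1(a)\mid S_2(a),U,G=O$.

These conditions specialize Assumptions 1–4 of IKMW. They allow $A$ and $U$ to affect $Y$ directly.

### 3.2 A Measure of Persistence

Define the gap between two types in period $t$ by

$$
\delta^a_t(u,v)=\max_{s,s'}\big|p^a_{u,t}(s'\mid s)-p^a_{v,t}(s'\mid s)\big|.
$$

**Assumption 3 (Separation).** For both arms, all $u\ne v$, and $\mathcal T$ equal to the periods of either $S_1$ or $S_3$,

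$$
\frac1T\sum_{t\in\mathcal T}\delta^a_t(u,v)\ge\zeta,\qquad\text{where }\zeta\in(0,1].
$$

Assumption 3 says that the confounder affects both early and late outcomes. Different pairs of types may differ in different periods and directions. Completeness restricts all signed combinations of types, whereas this assumption compares only two at a time.

Let $\mathcal M(k,\zeta,T)$ be the class of models satisfying Assumptions 1–3. Let $n^*$ be the least $n$ for which some estimator satisfies $\mathbb P(|\hat\tau-\tau|\le1/5)\ge2/3$ throughout the class, with $n^*=\infty$ if there is none.

## 4 Identification

### 4.1 Identification via Bridge Functions

An outcome bridge $h_a(S_2,S_3)$ and a selection bridge $q_a(S_1,S_2)$ satisfy

$$
\mathbb E[h_a\mid S_2,U,A=a]=\mathbb E[Y\mid S_2,U,A=a],\qquad
\mathbb E[q_a\mid S_2,U,A=a]=\frac1{e_U(a)}
\tag{1}
$$

in the observational population. Our $q_a$ is IKMW's selection bridge divided by $\mathbb P(A=a\mid G=O)$.

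**Theorem 1 (Completeness from Separation).** Suppose $T\ge CL^2\zeta^{-1}\log k$. In every model of $\mathcal M(k,\zeta,T)$, both completeness conditions of IKMW hold, and (1) has solutions bounded in absolute value by

$$
B=k^{C\{1+R\log^4(e+R)\}}.
$$

In particular, $\tau$ is identified in $\mathcal M(k,\zeta,T)$.

To see the idea, take independent binary outcomes. Let type $u$ have means $\pi_t$ and type $v$ have means $\pi_t+x_t$. The statistic $\prod_t\{1+\lambda_t(Z_t-\pi_t)\}$ has mean $1$ under $u$ and mean $\prod_t(1+\lambda_tx_t)$ under $v$.

If the $\lambda_t$ are random signs, the latter product typically decays exponentially in $\sum_tx_t^2$. This gives the classification duration. If a few of the $\lambda_t$ are drawn from a tail of index $1+\gamma$, it decays exponentially in $\sum_t|x_t|^{1+\gamma}$, which is much larger for small gaps. A union bound then isolates one type from all the others. The rest of the proof handles Markov dependence and bounds the statistic.

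### 4.2 A Lower Bound on Duration

**Theorem 2 (Failure of Identification).** Suppose $\zeta\le c$, $k\ge5$ and $T\le c\,\zeta^{-1}\log k$. Then $\mathcal M(k,\zeta,T)$ contains two models with the same observed law in both samples, one with $\tau=0$ and one with $\tau=1-2\eta\ge1/2$.

The short-term outcomes in these models are independent given the type. Strengthening the Markov assumption to independence therefore does not remove the bound.

### 4.3 Connection to Athey, Chetty and Imbens (2020)

Their formula, derived under latent unconfoundedness, is

$$
\tau_{\rm LU}=\sum_a(-1)^{1-a}\,\mathbb E\big[\mathbb E[Y\mid S,A=a,G=O]\ \big|\ A=a,G=E\big].
$$

**Proposition 1.** If $R\le c$, then $|\tau_{\rm LU}-\tau|\le C/k$ throughout $\mathcal M(k,\zeta,T)$. If $\zeta\le c$, $k\ge1/\zeta$ and $R\ge C$, then $|\tau_{\rm LU}-\tau|\ge1/4$ in some model of the class.

In this regime, direct adjustment needs order $\zeta^{-2}\log k$ periods even with unlimited data. Bridge functions shorten this by a factor of at least $c/(\zeta L^2)$, and no method shortens it by more than $C/\zeta$.

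## 5 Estimation

We use IKMW's selection bridge estimator with a minimum distance first stage. Let $\theta$ collect the type probabilities, propensities and transition kernels. Let $P_\theta$ be the joint law of one experimental and one observational draw of $(A,S)$.

**Definition 1 (Selection Bridge Estimator).**

1. Choose a smallest $1/n$-net, in total variation, among the laws $P_\theta$ arising from $\mathcal M(k,\zeta,T)$.
2. Using $\lfloor n/2\rfloor$ units from each sample, select $\hat\theta$ from the net by the minimum distance method of Yatracos (1985).
3. Let $\hat q_a$ be the selection bridge that Theorem 1 provides for $\hat\theta$.
4. Let $\hat\mu(a)$ average $1\{A=a\}\hat q_aY$ over the remaining observational units, and set $\hat\tau=\hat\mu(1)-\hat\mu(0)$.

**Theorem 3 (Estimation Error).** Under the condition of Theorem 1, for all $n\ge2$,

$$
\sup_{\mathcal M(k,\zeta,T)}\mathbb E|\hat\tau-\tau|\le CB^2\sqrt{\frac{kT\log(kTn)}n}.
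$$

Consequently $n^*\le T^2k^{C\{1+R\log^4(e+R)\}}$.

The rapid growth in $R$ cannot be avoided by any estimator.

**Theorem 4 (Minimax Lower Bound).** If $\zeta\le c$ and $k\ge1/\zeta$, then for every $T$,

$$
n^*\ge k^{c\{1+R/\log^2(e+R)\}}.
$$

**Corollary 1 (Price of a Shorter Experiment).** Suppose $\zeta\le c$ and $k\ge1/\zeta$. If $1\le R\le c/(\zeta L^2)$, then

$$
\frac{cR}{\log^2(e+R)}\le\frac{\log n^*}{\log k}\le CR\log^4(e+R).
$$

If $R\ge C/\zeta$, then $n^*=\infty$.

**Remark 1 (Scope).** These are worst-case results, and particular models can be much easier. The estimator uses $(k,\zeta,\eta)$, and we make no claim that it is computationally efficient.

## 6 Extensions

Classification depends on the sum of squared gaps, while Assumption 3 concerns the sum of the gaps themselves. The next result shows that the exponent one is critical. For $\alpha>0$, let $D_\alpha$ be the minimum of $\sum_{t\in\mathcal T}\delta^a_t(u,v)^\alpha$ over both arms, both proxy groups and all $u\ne v$.

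**Theorem 5 (Critical Exponent).** Consider models satisfying Assumptions 1 and 2.

1. Let $\alpha>1$ and $\gamma=\min(\alpha-1,1/2)$. Among models with $D_\alpha\ge C\gamma^{-2}\log k$, completeness holds and $\tau$ is identified.
2. Let $\alpha\ge1$, $k\ge5$ and $T\ge\log k$. Then $\tau$ is not identified among models with $D_\alpha\ge c^\alpha\log k$.
3. Let $\alpha<1$ and $k=2T+2$. Then $\tau$ is not identified among models with $D_\alpha\ge ck^{1-\alpha}$.

## 7 Conclusions

For separated Markov types, IKMW's strategy works at nearly the shortest duration that permits identification throughout the model. It also nearly attains the best sample size exponent. For small $\zeta$ and $k\ge1/\zeta$, it saves a factor of almost $1/\zeta$ in time over direct adjustment, but saving a factor $R$ costs roughly $k^R$ units.

Two gaps remain: the factor $L^2$ between Theorems 1 and 2, and the powers of $\log(e+R)$ in Corollary 1. We also leave open the case in which types may be arbitrarily close and nearby types have similar long-term outcomes.

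## Appendix: Proofs

### A.1 Supporting Lemmas

**Lemma 1 (Heavy-tailed Coefficients).** Let $\gamma\in(0,1/2]$ and $b\in(0,1]$. Let $\lambda'$ have density $\frac1{12}b^{1-\gamma}|y|^{-2-\gamma}$ on $|y|>1/b$, with its remaining mass at zero. Let $\lambda$ be a uniform random sign with probability $1/2$, and $\lambda'$ otherwise. Then $\mathbb P(\lambda'\ne0)\le b^2/6$, and for $|x|\le1$,

$$
\mathbb E|1+\lambda x|^{\gamma/2}\le1-\kappa|x|^{1+\gamma},\qquad\kappa=\gamma^2b^{1-\gamma}/600.
$$

*Proof.* The first claim follows by integration. For the second, assume $x\ne0$, put $\beta=\gamma/2$, and define

$$
\psi_r(y)=|1+y|^r+|1-y|^r-2,\qquad I_r=\int_0^\infty\psi_r(y)y^{-2-\gamma}dy.
$$

Substituting $s=1/y$ gives

$$
I_\gamma=\lim_{N\to\infty}\int_0^N\big(|s+1|^\gamma+|s-1|^\gamma-2s^\gamma\big)ds
=\lim_{N\to\infty}\frac{(N+1)^{1+\gamma}+(N-1)^{1+\gamma}-2N^{1+\gamma}}{1+\gamma}=0.
$$

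This is the classical harmonicity of $|y|^\gamma$ away from zero for the symmetric $(1+\gamma)$-stable process. Since $w^\beta-1=\frac12(w^\gamma-1)-\frac12(w^\beta-1)^2$,

$$
I_\beta\le-\frac12\int_1^\infty\big((1+y)^\beta-1\big)^2y^{-2-\gamma}dy
\le-\frac{(\beta\log2)^2}3\le-\frac{\gamma^2}{25}.
$$

Next, $\psi_\beta(y)\ge\beta\log|1-y^2|$. For $w\le1$, expanding the logarithm gives

$$
-\int_0^w\psi_\beta(y)y^{-2-\gamma}dy\le\beta\sum_{j\ge1}\frac{w^{2j-1-\gamma}}{j(2j-1-\gamma)}\le\frac{\pi^2}3\beta w^{1-\gamma}.
$$

The range $1<y<\sqrt2$ adds at most $\beta/2$, and $\psi_\beta\ge0$ beyond it. So the left side is at most $4\beta w^{1-\gamma}$ for every $w>0$. Taking $w=|x|/b$,

$$
\mathbb E|1+\lambda'x|^\beta-1=\frac{b^{1-\gamma}|x|^{1+\gamma}}{12}\int_w^\infty\psi_\beta(y)y^{-2-\gamma}dy
\le-2\kappa|x|^{1+\gamma}+\frac{\beta x^2}3.
$$

For a random sign, the binomial series gives $\frac12\psi_\beta(x)\le-\frac12\beta(1-\beta)x^2\le-\frac38\beta x^2$. Averaging the two bounds proves the lemma. ∎

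For the next two lemmas, fix an arm, a proxy group $\mathcal T$ and a value of $S_2$. Let $Q_u$ be the law of $(Z_t)_{t\in\mathcal T}$ given that value and $U=u$, and write $Q_uf$ for the expectation of $f$. Call a period of $\mathcal T$ *interior* if it is neither first nor last. We use two consequences of Assumption 2.

- Under $Q_u$, each coordinate takes each value with probability at least $\eta^2$, given the earlier coordinates. For $S_1$, this holds because conditioning on $S_2$ reweights each transition by probabilities in $[\eta,1]$.
- Nonadjacent interior coordinates are independent given all the others. Their conditional laws are
$$
\pi_{u,t}(s'\mid s,s'')\propto p_{u,t}(s'\mid s)\,p_{u,t+1}(s''\mid s'),
$$
where $s$ and $s''$ are the neighboring values, and $\pi_{u,t}\ge\eta^2$.

For a pair $u\ne v$, let $\Delta_t=\max|\pi_{v,t}-\pi_{u,t}|$, with the maximum over all three arguments.

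**Lemma 2 (Two-sided Gaps).** For $1\le\alpha\le2$,

$$
\sum_{t\in\mathcal T}\delta_t(u,v)^\alpha\le C\Big(1+\sum_{t\text{ interior}}\Delta_t^\alpha\Big).
$$

*Proof.* Let $g_t(s,s')=\log\{p_{v,t}(s'\mid s)/p_{u,t}(s'\mid s)\}$. Let $o_t$ be the largest oscillation (maximum minus minimum) of a row $g_t(s,\cdot)$. Every row has a nonnegative entry and a nonpositive entry, so $\delta_t\le o_t\le2\log(1/\eta)$.

Fix an interior $t$ and symbols $s,i,j$. Put $\xi=g_t(s,i)-g_t(s,j)$ and $\phi=g_{t+1}(j,\cdot)$. Comparing the log odds of $i$ against $j$ under $\pi_{v,t}$ and $\pi_{u,t}$ gives

$$
|\xi+g_{t+1}(i,s'')-\phi(s'')|\le2\eta^{-2}\Delta_t\quad\text{for all }s''.
$$

Write $E_i$ for expectation under $p_{u,t+1}(\cdot\mid i)$. Since $E_ie^{g_{t+1}(i,\cdot)}=E_je^\phi=1$,

$$
|\xi|\le2\eta^{-2}\Delta_t+|\log E_ie^\phi-\log E_je^\phi|.
$$

For $w\in[0,1]$, the derivative of $\log E_ie^{w\phi}$ is the mean of $\phi$ under a tilted law with all entries at least $\eta^3$. Two such means differ by at most $(1-\eta^3)o_{t+1}$. Hence

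$$
o_t\le2\eta^{-2}\Delta_t+(1-\eta^3)o_{t+1}.
$$

Take $\ell_\alpha$ norms over the interior periods, rearrange, and bound the two end periods by constants. ∎

**Lemma 3 (Bounded Interpolation).** There is a constant $C_1$, depending only on $\eta$, with the following property. Let $\gamma\in(0,1/2]$ and $b\in(0,1]$ satisfy

$$
\gamma^2b^{1-\gamma}\sum_{t\in\mathcal T}\delta_t(u,v)^{1+\gamma}\ge C_1\log k\quad\text{for all }u\ne v.
\tag{2}
$$

Then for any numbers $y_u\in[-1,1]$, some function $f$ satisfies $Q_uf=y_u$ for all $u$ and $\|f\|_\infty\le Ck^4e^{9Tb^2}$.

*Proof.* Fix $u$. We first construct a bounded function whose mean nearly indicates this type.

**Step I: a random test function.** Mark each period independently with probability $1/2$. Let $F$ consist of the marked interior periods whose predecessor is unmarked, so no two periods of $F$ are adjacent. Independently, draw a path $z\sim Q_u$ and uniform symbols $j_t$. Split $F$ into $F_1$ and $F_2$ by fair coins, and draw uniform signs $\lambda_t$ on $F_1$. Call all these choices $\omega$. On $F_2$, let the $\lambda_t$ be independent copies of $\lambda'$.

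For a path $s$, define

$$
\sigma_t(s)=1\{s_t=j_t\}-\pi_{u,t}(j_t\mid z_{t-1},z_{t+1}),
$$

$$
K_\omega(s)=\frac{1\{s_{F^c}=z_{F^c}\}}{Q_u(z_{F^c})}\prod_{t\in F_1}\big(1+\lambda_t\sigma_t(s)\big).
$$

Then $K_\omega\ge0$. Averaging over the signs and then over $z$ gives $\mathbb EK_\omega(s)=1$ for every $s$.

For a type $v$, put $\Lambda_v=Q_v(z_{F^c})/Q_u(z_{F^c})$, so that $\mathbb E\Lambda_v=1$. Under $Q_v$, given $s_{F^c}=z_{F^c}$, the variables $\sigma_t$ for $t\in F$ are independent. They have variances at most one and means

$$
x_{v,t}=(\pi_{v,t}-\pi_{u,t})(j_t\mid z_{t-1},z_{t+1}).
$$

Therefore

$$
W_v:=Q_v\Big[K_\omega\prod_{t\in F_2}(1+\lambda_t\sigma_t)\Big]=\Lambda_v\prod_{t\in F}(1+\lambda_tx_{v,t}),\qquad W_u=1.
$$

**Step II: a good event.** Let $m=2Tb^2$ and

$$
H=\sum_{t\in F_2:\ \lambda_t\ne0}\{1+\log(b|\lambda_t|)\}.
$$

Let $\mathcal G$ be the event that the following three conditions hold:

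- (i) $|W_v|\le1/(8k)$ for all $v\ne u$;
- (ii) $(Q_vK_\omega)\exp(\sum_{t\in F_2}x_{v,t}^2/8)\le36k^2$ for all $v$;
- (iii) $H\le m$.

We show that each fails with probability at most $1/6$, so that $\mathbb P(\mathcal G)\ge1/2$.

For (i), let $X=\exp(-\kappa\sum_{t\in F}|x_{v,t}|^{1+\gamma})\in[0,1]$. Lemma 1 and Hölder's inequality give

$$
\mathbb E|W_v|^{\gamma/2}\le\mathbb E[\Lambda_v^{\gamma/2}X]\le(\mathbb EX)^{1/2}.
$$

Choose a residue class modulo 3 that carries at least a third of $\sum_t\Delta_t^{1+\gamma}$. For $t$ in this class, condition on the marks, path values and symbols with index at most $t-2$. With conditional probability at least $\eta^5/4$, we have $t\in F$ and the triple $(z_{t-1},j_t,z_{t+1})$ attains $\Delta_t$. This event involves only indices up to $t+1$. Successive conditioning therefore gives

$$
\mathbb EX\le\exp\Big(-c\kappa\sum_t\Delta_t^{1+\gamma}\Big).
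$$

By Lemma 2 and (2), $\mathbb E|W_v|^{\gamma/2}\le1/(48k^2)$ if $C_1$ is large enough. Markov's inequality and a union bound settle (i).

For (ii), average over the split of $F$ and the signs. The square root of the quantity in (ii) has expectation at most

$$
\mathbb E\Big[\Lambda_v^{1/2}\prod_{t\in F}\Big\{\tfrac12\big(1-x_{v,t}^2/8\big)+\tfrac12e^{x_{v,t}^2/16}\Big\}\Big]\le1.
$$

Markov's inequality and a union bound apply again.

For (iii), given $\lambda'\ne0$, the variable $\log(b|\lambda'|)$ is exponential with mean $1/(1+\gamma)$. Thus $\mathbb EH\le Tb^2/3=m/6$.

**Step III: averaging the large coefficients.** Define

$$
\Phi_\omega(s)=\mathbb E\Big[1_{\mathcal G}\prod_{t\in F_2}(1+\lambda_t\sigma_t(s))\ \Big|\ \omega\Big]
=\sum_{J\subseteq F_2}a_J\prod_{t\in J}\sigma_t(s).
$$

By (iii), $a_J=0$ when $|J|>m$. We claim that $\sum_Ja_J^2\le e^{2m}$.

Condition on $\omega$ and on the moduli $|\lambda_t|$, and let $V=\{t\in F_2:\lambda_t\ne0\}$. View $1_{\mathcal G}$ as a function of the signs on $V$. Let $\hat g(J)$ be its Fourier–Walsh coefficients, set to zero for $J\not\subseteq V$. Then

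$$
a_J=\mathbb E\Big[\hat g(J)\prod_{t\in J}|\lambda_t|\ \Big|\ \omega\Big].
$$

If $\hat g(J)\ne0$, then $J\subseteq V$ and (iii) holds, so the product is at most $b^{-|J|}e^m$. Since $\mathbb P(J\subseteq V\mid\omega)\le b^{2|J|}$, Cauchy–Schwarz gives $a_J^2\le e^{2m}\mathbb E[\hat g(J)^2\mid\omega]$. Parseval's identity proves the claim.

Now expand $\Phi_\omega$ in the centered variables $\sigma_t-x_{v,t}$. Orthogonality and Cauchy–Schwarz yield

$$
\begin{aligned}
Q_v[\Phi_\omega^2\mid s_{F^c}=z_{F^c}]
&\le\sum_I\Big(\sum_{J\supseteq I}a_J\prod_{t\in J\setminus I}x_{v,t}\Big)^2\\
&\le\prod_{t\in F_2}\big(1+x_{v,t}^2/8\big)\sum_I\sum_{J\supseteq I}8^{|J\setminus I|}a_J^2\\
&\le(9e^2)^m\exp\Big(\sum_{t\in F_2}x_{v,t}^2/8\Big).
\end{aligned}
$$

Condition (ii) depends only on $\omega$, and $\Phi_\omega=0$ when it fails. The coordinates in $F_1$ and $F_2$ are conditionally independent under $Q_v$. Hence, for all $\omega$ and $v$,

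$$
Q_v[K_\omega\Phi_\omega^2]\le36k^2(9e^2)^m.
\tag{3}
$$

**Step IV: truncation and inversion.** Let $B_0=576k^3(9e^2)^m$ and

$$
f_u(s)=\frac{\mathbb E\big[K_\omega(s)\Phi_\omega(s)1\{|\Phi_\omega(s)|\le B_0\}\big]}{\mathbb P(\mathcal G)}.
$$

Because $K_\omega\ge0$ and $\mathbb EK_\omega(s)=1$, we have $\|f_u\|_\infty\le2B_0$.

Without the truncation, the $Q_v$-mean would be $\mathbb E[W_v\mid\mathcal G]$. This equals $1$ for $v=u$ and has absolute value at most $1/(8k)$ otherwise. By (3), truncation changes each mean by at most $72k^2(9e^2)^m/B_0=1/(8k)$.

The matrix $(Q_vf_u)_{v,u}$ is thus within $1/4$ of the identity in the $\ell_\infty$ operator norm. Inverting it gives the required $f$ as a combination of the $f_u$ with coefficients bounded by $4/3$. Finally, $(9e^2)^m\le e^{9Tb^2}$. ∎

**Lemma 4 (Two Indistinguishable Models).** Take at most $k$ chains as in Assumption 2, used in both arms. Suppose $P_+$ and $P_-$ are mixtures of disjoint sets of these chains, with $\mathrm{TV}(P_+,P_-)\le\varepsilon$. Then there are two models with these types, satisfying Assumptions 1 and 2, whose effects are $0$ and $1-2\eta$. Their experimental laws agree, and their observational laws are within $\varepsilon/2$ in total variation. In the first model, $\tau_{\rm LU}\ge1-2\eta-2\varepsilon$.

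*Proof.* Both models give weight $1/2$ to each mixture. In the first, the plus types have $e_u(1)=1-\eta$ and $Y(0)=Y(1)=1$. The minus types have $e_u(1)=\eta$ and $Y(0)=Y(1)=0$. In the second, all propensities are $1/2$, and $Y(1),Y(0)$ are Bernoulli with means $1-\eta,\eta$, independently of everything else.

The observational law of $(A,Y)$ is the same in both models. Given $(A,Y)$, the law of $S$ is $P_+$ or $P_-$ in the first and $(P_++P_-)/2$ in the second. This gives the distance bound.

In the first model, $\mathbb E[Y\mid S=s,A=1,G=O]$ differs from $1-\eta$ by at most $|P_+(s)-P_-(s)|/(P_+(s)+P_-(s))$. The experimental mean of this ratio is at most $\varepsilon$. The control arm is symmetric. ∎

Any linear dependence among the path laws has coefficients summing to zero. Its positive and negative parts therefore satisfy Lemma 4 with $\varepsilon=0$.

**A family of types.** All lower bounds use the following construction. Let $\chi$ equal $1$ on one symbol, $-1$ on another and $0$ elsewhere. In each proxy group choose $r$ disjoint blocks of $\nu$ periods. For $x\in[-\rho,\rho]^r$ with $\rho\le1/2$, let $P_x$ have independent coordinates. Their law is $(1+x_i\chi)/d$ in block $i$ of either group, and uniform elsewhere.

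Two such types have total gap $\nu\|x-x'\|_1/d$ in each group. An $\ell_1$ ball of radius $D$ has volume at most $(2eD/r)^r$. A maximal packing of the cube therefore contains at least

$$
\big(\rho r/(eD)\big)^r
\tag{4}
$$

points at pairwise $\ell_1$ distance at least $D$.

### A.2 Proofs for Section 4

**Proof for Theorem 1.** By Jensen's inequality, $\sum_t\delta_t^{1+\gamma}\ge T\zeta^{1+\gamma}$. Writing $b=w\zeta$, condition (2) follows from

$$
\gamma^2w^{1-\gamma}\ge C_1R.
$$

If $R\le1$, take $\gamma=1/2$ and $w=(4C_1R)^2$. If $R>1$, take $w=C_2R\log^2(e+R)$ and $\gamma=1/\log w$. For large $C_2$, we then have $\gamma\le1/2$ and $\gamma^2w^{1-\gamma}=w/(e\log^2w)\ge C_1R$.

In both cases $w\le C_3R\log^2(e+R)$. The hypothesis says $R\le1/(C\zeta L^2)$, so $b\le1$ when $C$ is large. Moreover,

$$
Tb^2=\frac{w^2\log k}R\le C_3^2R\log^4(e+R)\log k.
$$

Apply Lemma 3 to each arm, group and value of $S_2$. It shows that the laws $Q_u$ are linearly independent, which is completeness. It also solves (1) with the stated bound, since the right sides of (1) lie in $[0,1/\eta]$.

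For identification, let $E_O$ denote observational expectation and $E_a$ expectation in experimental arm $a$. Conditioning on $(U,S_2)$ and using Assumptions 1 and 2 gives, for arbitrary $q(S_1,S_2)$ and $h(S_2,S_3)$,

$$
E_ah_a=\mu(a),\qquad E_O[1\{A=a\}q\,(Y-h_a)]=0,
\tag{5}
$$

$$
E_O[1\{A=a\}q_aY]=\mu(a),\qquad E_O[1\{A=a\}q_ah]=E_ah.
\tag{6}
$$

These are the identities behind IKMW's double robustness. If two models have the same observed law, take $h_a$ from the first and $q_a$ from the second. Then

$$
E_ah_a=E_O[1\{A=a\}q_ah_a]=E_O[1\{A=a\}q_aY],
$$

so their values of $\mu(a)$ agree. ∎

**Proof for Theorem 2.** Take $\nu=1$, $\rho=1/2$, $r=\lceil10edT\zeta\rceil$ and $D=dT\zeta$. For small $c$, the hypotheses give $r\le T$ and $5^r\le k$. By (4), there are $5^r$ types satisfying Assumption 3. Their laws are multi-affine in the parameters of $2r$ periods, so they span a space of dimension at most $4^r$. They are linearly dependent, and Lemma 4 applies with $\varepsilon=0$. ∎

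**Proof for Proposition 1.** Fix an arm and $u\ne v$. The Hellinger affinity of the two path laws is a row sum of the product of the matrices $\sqrt{p_{u,t}p_{v,t}}$, taken entrywise. Each matrix has entries at least $\eta$ and row sums at most one. At period $t$, some row sum is at most $1-\delta_t^2/8$. The product for periods $t-1,t$ thus has all row sums at most $1-\eta\delta_t^2/8$.

Using the better parity of $t$ in $S_3$ bounds the affinity by $\exp(-\eta T\zeta^2/16)$. If $R\le\eta/32$, the maximum likelihood classifier $\hat U(S)$ therefore errs with probability at most $1/k$ under each type.

Given $S$, its error probability in observational arm $a$ is at most $1/\eta$ times that in experimental arm $a$. Compare both $\mu(a)$ and the adjustment formula with the experimental mean of $\mathbb E[Y(a)\mid S(a)=s,U=\hat U(s),G=O]$. They differ from it by at most $1/k$ and $1/(\eta k)$, respectively. This proves the first claim.

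For the second, use Lemma 4 with the mixtures from Theorem 2 when that theorem applies. Otherwise use the mixtures in (7) below, for which $\varepsilon\le1/8$ once $R\ge C$. ∎

### A.3 Proofs for Section 5

**Proof for Theorem 3.** The parameter $\theta$ has at most $CkT$ coordinates in $[0,1]$. The map $\theta\mapsto P_\theta$ is $C(k+T)$-Lipschitz from the maximum norm to total variation. The size $N$ of the net therefore satisfies $\log N\le CkT\log(kTn)$.

Given $j$ independent draws and $N$ candidate laws, the minimum distance estimator has expected total variation error at most three times that of the best candidate, plus $C\sqrt{\log(2N)/j}$ (Yatracos, 1985; Devroye and Lugosi, 2001, Chapters 6–7). Hence

$$
\mathbb E\,\mathrm{TV}(P_{\hat\theta},P_\theta)\le C\sqrt{kT\log(kTn)/n}.
$$

Condition on the first stage, and let $h_a$ be the true outcome bridge from Theorem 1. By (5), the bias of $\hat\mu(a)$ is

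$$
E_O[1\{A=a\}\hat q_ah_a]-E_ah_a.
$$

This is the $P_\theta$-mean of a function bounded by $CB^2$. By (6), the same function has mean zero under $P_{\hat\theta}$. The bias is therefore at most $CB^2\,\mathrm{TV}(P_{\hat\theta},P_\theta)$. The conditional standard deviation is at most $CB/\sqrt n$.

This proves the risk bound. Taking $n$ of order $(B^4kT)^2$ and applying Markov's inequality bounds $n^*$. ∎

**Proof for Theorem 4.** Let $c_0$ be the constant in Theorem 2. We may assume $\zeta\le c_0$ and $T>c_0\zeta^{-1}\log k$, since smaller $T$ gives $n^*=\infty$. Thus $T\ge\log k$ and $R\le1/(c_0\zeta)$.

An estimator meeting the definition of $n^*$ distinguishes $\tau=0$ from $\tau\ge1/2$. The corresponding laws of the full data must then be at total variation distance at least $1/3$.

**Case I: $R$ exceeds a large constant.** For a small constant $c_1$, set

$$
j=\Big\lfloor\frac{c_1R}{\log(e+R)}\Big\rfloor,\qquad
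r=\Big\lfloor\frac{\log k}{\log(6j)}\Big\rfloor,\qquad
\rho=12edj\zeta,\qquad M=rj.
$$

Choosing $c_1$ first and then the threshold for $R$, we have $j\ge1$, $6j\le\min(R,1/\zeta)\le k$, $1\le r\le T$ and $\rho\le1/2$. Also $r\ge\log k/(2\log(6j))$ and $j\log(6j)\le c_1R$. Since $T\zeta^2=(\log k)/R$, it follows that

$$
M\ge2e^2T\rho^2,\qquad M\ge\frac{cR\log k}{\log^2(e+R)}.
$$

Take $\nu=\lfloor T/r\rfloor\ge T/(2r)$ and $D=2dr\zeta$. By (4), there are $(6j)^r\le k$ types satisfying Assumption 3. The number of monomials of degree at most $M$ in $r$ variables is

$$
\binom{r+M}r\le\{e(j+1)\}^r<(6j)^r.
$$

Some nonzero signed measure on the types therefore annihilates all these monomials, including the constant. Its normalized positive and negative parts define mixtures $P_+$ and $P_-$ whose mixing measures share all moments through degree $M$.

Expand the density of $P_x$ relative to the uniform law in the orthogonal functions $\prod_{t\in I}\chi(Z_t)$. The terms with $|I|\le M$ cancel in $P_+-P_-$. For each $x$, the remaining terms have squared $L_2$ norm at most

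$$
\sum_{i>M}\binom{2T}i\rho^{2i}\le\sum_{i>M}\Big(\frac{2eT\rho^2}i\Big)^i\le e^{-M}.
$$

Consequently,

$$
\mathrm{TV}(P_+,P_-)\le e^{-M/2}.
\tag{7}
$$

By Lemma 4, the two laws of the full data are within $ne^{-M/2}/2$. Thus $n^*\ge\frac23e^{M/2}$, which proves the claim in this case.

**Case II: $R$ is bounded.** It suffices to prove $n^*\ge k^c$. Take $r=T$, $\nu=1$, $\rho=1/2$ and $D=dT\zeta$. For small $\zeta$, (4) supplies at least $e^T\ge k$ separated types.

Give $k$ of them equal weight and independent random signs. Assign propensities and outcomes by sign, as in the first model of Lemma 4. Every resulting model has $\tau=0$. Compare this prior with the second model of that lemma, using the same types and weights.

Given that no type appears twice in the observational sample, the data have the same law in both cases. Their total variation distance is therefore at most $n^2/(2k)$. Hence $n^*\ge\sqrt{2k/3}$. ∎

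**Proof for Corollary 1.** If $R\ge1$ and $k\ge1/\zeta$, then $T\le k^3$, so the factor $T^2$ in Theorem 3 is absorbed into the exponent. Combine Theorems 2, 3 and 4. ∎

### A.4 Proofs for Section 6

**Proof for Theorem 5.** For part 1, $\delta_t\le1$ gives $\sum_t\delta_t^{1+\gamma}\ge D_\alpha$. Lemma 3 applies with $b=1$, and (5)–(6) give identification as before.

For part 2, take $r=\lfloor\log_5k\rfloor$, $\nu=1$, $\rho=1/2$ and $D=r/(10e)$. By (4), there are $5^r$ types whose laws lie in a space of dimension at most $4^r$. Jensen's inequality gives $D_\alpha\ge r(10ed)^{-\alpha}$. Apply Lemma 4 with $\varepsilon=0$.

For part 3, take $r=1$, $\nu=T$ and $k=2T+2$ equally spaced values of $x$ in $[-1/2,1/2]$. The law $P_x$ is a polynomial of degree at most $2T$ in $x$, so these laws are linearly dependent. They satisfy $D_\alpha\ge T(dk)^{-\alpha}\ge ck^{1-\alpha}$. Lemma 4 again applies with $\varepsilon=0$. ∎
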